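# BlindCaching: Edge Caching for AI Models with a Hidden Balanced Lineage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-tuned AI models have much content in common, so an edge server can store several of them in less than the sum of their sizes. This makes the capacity constraint submodular and the placement problem hard to approximate in general. We show that the difficulty disappears when a suitable fine-tuning history exists, even if it is unknown. We assume that the models descend through a tree of possibly unreleased checkpoints, and that each model has lost at most $\rho$ times as much of any ancestor as it has added, for a known constant $\rho$. Our algorithm, BlindCaching, sees neither the tree nor the checkpoints. It only queries the exact storage cost of sets of library models, which may be a deduplicated size or a joint entropy. For fixed $\rho$ and $\epsilon$, it runs in polynomial time, respects all capacities, and achieves ratio $1-\epsilon$ on one server and $1-1/e-\epsilon$ on any number of servers. For arbitrary server coverage, $1-1/e$ is optimal unless P = NP. The running time is doubly exponential in a near-linear function of $1/\epsilon$, and we prove unconditionally that doubly exponential dependence is necessary for the single-server problem in this query model.

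## I. Introduction

On-device AI services need more models than a handset can keep, so mobile networks are expected to deliver models on demand from edge caches. These models are rarely unrelated. Many are fine-tuned from earlier checkpoints and repeat part of them, either exactly or statistically. Storage systems exploit this through deduplication and delta compression [2], [3].

Qu et al. [1] formulated the resulting placement problem for models that share parameter blocks. They obtain ratio $(1-\epsilon)/2$ when the whole library has a constant number of shared blocks. Repeated fine-tuning breaks this assumption, and their guarantee then falls to the reciprocal of the number of model copies that fit in the network. They also argue that arbitrary sharing admits no constant ratio. This leaves a basic question: does the difficulty come from fine-tuned libraries, or only from arbitrary set systems?

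Two obstacles stand in the way. First, layers can be frozen in any pattern, so one round of fine-tuning can already produce any hypergraph of shared blocks. Second, an operator sees the released models but need not see their history. For models with a common architecture, reconstructing a history with that architecture is the NP-hard perfect phylogeny problem [4], [5], with layers as characters and blocks as states. Under compression there are not even blocks to inspect.

In this paper, we show that the history never has to be reconstructed. Our contributions are as follows.

1. We define storage functions with a hidden $\rho$-balanced lineage. With $\rho=1$, they include every block library produced by any number of rounds of retraining layers and adding adapters, provided models do not shrink. They also include joint entropies of Markov trees whose entropy does not decrease from parent to child.
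2. For one server and $I$ models, we give a deterministic $(1-\epsilon)$-approximation that uses only $\rho$ and exact storage queries on the library. Its running time is $I^{2^{O((\rho^2/\epsilon)\log(\rho/\epsilon))}}$ (Theorem 2).
3. We prove that this task requires $2^{2^{\Omega(\rho/\epsilon)}}$ queries in the worst case, even with randomization (Theorem 1). For fixed $\rho$, the top exponents agree up to a factor $O(\log(1/\epsilon))$.
4. Under the same assumptions, we obtain ratio $1-1/e-\epsilon$ for any number of servers (Theorem 3). With arbitrary server coverage, beating $1-1/e$ by a constant is NP-hard even when nothing is shared.

Section II discusses related work. Section III defines the framework, and Section IV states the problem and its lower bounds. Sections V and VI treat one server and many servers, respectively. Section VII concludes. Proofs are in the appendices.

## II. Related Work

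Placement of independent files at wireless helpers was studied in FemtoCaching [6]. Fleischer et al. [7] showed how single-bin algorithms yield ratios near $1-1/e$ for assignment and caching problems. Our passage from one server to many follows this idea and the continuous greedy method [8]. The new work lies in the single-server problem.

With shared blocks, that problem is set-union knapsack, a weighted form of densest $k$-subhypergraph [9], [10]. With a general submodular cost, polynomially many queries cannot beat a factor of order $\sqrt{I/\log I}$ [11], [12]. Positive results exist for interval hypergraphs [9], for tree and cluster-tree sharing among virtual machines [13], and for prefix trees of key-value caches [14]. All of these algorithms read the structure from their input. We know of no earlier approximation scheme for a hidden tree accessed through storage queries.

We borrow several tools. Our tree codes adapt the decomposition of Steiner trees by Borchers and Du [15], and their two-element case is the Chow–Liu tree [16]. We search for codes with a form of Zelikovsky's relative greedy method [17]. Our prices come from Fujishige's density decomposition [18], and the penalty that keeps minimizers small is familiar from local graph clustering [19]. Theorem 1 uses the hidden-set functions of [11]. The step that connects these tools is Proposition 3.

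## III. Hidden-lineage Model Caching Framework

### A. Network Scenario

Let $\mathcal M$, $\mathcal K$ and $\mathcal I$ be the sets of $M$ servers, $K$ users and $I\ge2$ models. User $k$ requests model $i$ with weight $p_{k,i}\ge0$, and the weights sum to 1. Let $\mathcal M_{k,i}$ be the set of servers that can deliver this request within its deadline. These sets may come from the latency model of [1] or from any other.

### B. Storage Constraints

Storing a set $S$ of models takes space $g(S)$, and server $m$ has capacity $Q_m\ge0$. We assume that $g$ is a *polymatroid function*: it is monotone and submodular, with $g(\emptyset)=0$. For any set function, write $g(X\mid Y)=g(X\cup Y)-g(Y)$. We omit braces around singletons.

Algorithms can query the exact value $g(S)$ for $S\subseteq\mathcal I$. Running time counts queries and arithmetic operations.

### C. Model Library

In a tree, a node $v$ *separates* $X$ from $Y$ if every path from $X$ to $Y$ contains $v$.

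**Definition 1 (Balanced lineage).** Let $\rho\ge1$. A $\rho$-balanced lineage is a rooted tree $T$ whose nodes include $\mathcal I$, together with an extension of $g$ to a polymatroid function on all nodes, such that

$$g(X\mid Y\cup v)=g(X\mid v)\quad\text{whenever } v \text{ separates } X \text{ from } Y,\tag{1}$$

$$g(v\mid i)\le\rho\, g(i\mid v)\quad\text{whenever model } i \text{ descends from } v.\tag{2}$$

Condition (1) says that models share only what passes through the checkpoints between them. Condition (2) compares what a model has lost with what it has added. Since $g(v\mid i)-g(i\mid v)=g(v)-g(i)$, it holds with $\rho=1$ if sizes never decrease down the tree. Unrelated families can be joined under an empty root.

**Assumption 1.** The function $g$ has a $\rho$-balanced lineage. The algorithm knows $\rho$, but neither $T$ nor the extension of $g$.

*Example 1 (Deduplication).* Each checkpoint keeps any subset of its parent's blocks and adds new blocks, without becoming smaller. Let $g$ be the total size of distinct blocks, as in [1]. Each block occupies a connected subtree, which gives (1). Thus Assumption 1 holds with $\rho=1$.

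*Example 2 (Ideal lossless compression).* Each checkpoint is a finite random variable, computed from its parent and independent training data and noise. Let $g$ be joint entropy. Then (1) is the Markov property, and Assumption 1 holds with $\rho=1$ if entropy never decreases down the tree.

Some form of (2) is necessary. Every polymatroid function satisfies (1) on a star whose root contains the entire library.

## IV. Cache Hit Ratio Maximization Problem

### A. Problem Formulation

We choose a set $S_m\subseteq\mathcal I$ for each server:

$$\mathcal P1:\quad \max\ U=\sum_{k,i}p_{k,i}\,\mathbb 1\Big[i\in\bigcup_{m\in\mathcal M_{k,i}}S_m\Big]\quad\text{s.t. } g(S_m)\le Q_m\ \ \forall m.$$

For one server, the objective is an additive utility $u(S)=\sum_{i\in S}u(i)$ with $u\ge0$:

$$\mathcal P2:\quad \max\ u(S)\quad\text{s.t. } g(S)\le Q.$$

### B. Problem Hardness

**Proposition 1.** The following hold for explicit block libraries as in Example 1, unless P = NP.

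(a) With arbitrary sets $\mathcal M_{k,i}$, $\mathcal P1$ has no polynomial-time $(1-1/e+\epsilon)$-approximation for any fixed $\epsilon>0$.

(b) $\mathcal P2$ has no fully polynomial-time approximation scheme.

*Proof.* See Appendix B. ∎

In the query model, the dependence on $\epsilon$ must be much larger.

**Theorem 1.** Let $\rho\ge1$, $0<\epsilon\le1/200$ and $I=2^{\lfloor\rho/(50\epsilon)\rfloor}$. For every randomized algorithm making at most $q$ queries, there is an instance of $\mathcal P2$ with $I$ models, satisfying Assumption 1, on which it returns a feasible $(1-\epsilon)$-approximation with probability at most $(q+1)e^{-I/32}$.

*Proof.* See Appendix C. ∎

## V. Special Case: A Single Edge Server

Assumption 1 is in force from now on. We discard models of zero utility, which preserves the assumption.

### A. Tree Codes

We first replace the hidden tree by an object that involves only library models.

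**Definition 2 (Tree code).** A *$b$-code* of a nonempty set $V$ is a family $\mathcal B$ of subsets, called bags, of sizes between 2 and $b$, whose incidence graph with $V$ is a tree. Its cost under a set function $\phi$ is

$$\operatorname{cost}_\phi(\mathcal B)=\sum_{i\in V}\phi(i)+\sum_{B\in\mathcal B}\Big(\phi(B)-\sum_{i\in B}\phi(i)\Big).\tag{3}$$

Root the incidence tree at any $i_0\in V$, and let $t_B\in B$ be the parent of bag $B$. Then

$$\operatorname{cost}_\phi(\mathcal B)=\phi(i_0)+\sum_B\phi(B\mid t_B).\tag{4}$$

Thus a code stores one model in full and each bag relative to one earlier model. If $\phi$ is additive, every code costs $\phi(V)$.

**Proposition 2.** Let $G\subseteq V\subseteq\mathcal I$ with $V\neq\emptyset$, and let $f=g(\cdot\mid G)$. For every integer $r\ge1$, the set $V$ has a $(|G|+1)2^r$-code of $f$-cost at most $(1+2\rho/r)f(V)$. It also has a 2-code of $f$-cost at most $2(|G|+1)(2\rho+1)f(V)$.

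*Proof.* See Appendix D. ∎

Our search for a code loses a logarithmic factor, which is too much if applied to $f$. We will therefore subtract additive prices that account for almost all of $f(V)$, and lose that factor only on the small remainder. Subtraction destroys monotonicity. The next proposition restores it at no cost.

**Proposition 3.** Let $h$ be a nonnegative submodular function on $V$ with $h(\emptyset)=0$, and define its closure

$$H(N)=\min_{N\subseteq X\subseteq V}h(X).$$

Then $H$ is a polymatroid function, and $\operatorname{cost}_H(\mathcal B)\le\operatorname{cost}_h(\mathcal B)$ for every code $\mathcal B$ of $V$.

*Proof.* See Appendix E. ∎

A value of $H$ and a set attaining it can be computed by submodular minimization, which is strongly polynomial [20].

**Proposition 4.** Let $\tau,\Gamma>0$ and $\kappa\ge1$ be given. Let $H$ be a polymatroid function on $V$ with $H(i)\le\tau$ for all $i$. Suppose $V$ has a $b$-code of $H$-cost at most $\Gamma$ and a 2-code of $H$-cost at most $\kappa\Gamma$. Without being given these codes, one can find in time $(|V|+1)^{O(b)}$ sets $P_1,P_2,\dots$ covering $V$ such that

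$$H(P_\ell)\le3b\tau\ \ \forall\ell,\qquad\sum_\ell H(P_\ell)\le(6+4\ln\kappa)\Gamma.$$

*Proof.* See Appendix F. ∎

### B. Rounding with a Small Overflow

Fix a set $G$ of models already stored, a residual budget $C>0$, and $\eta\in(0,1)$. Put $f=g(\cdot\mid G)$. Define

$$\kappa=\frac{(|G|+1)(2\rho+1)}{\gamma},\qquad b=(|G|+1)2^{\lceil2\rho/\gamma\rceil},\qquad\tau=\frac{\eta\gamma C}{12b},$$

where $\gamma\in(0,1)$ is chosen so that

$$2\gamma(6+4\ln\kappa)\le\eta/2.\tag{5}$$

One can take $1/\gamma=O\big(\eta^{-1}\log(\rho(|G|+2)/\eta)\big)$.

**Algorithm 1: Price-and-cover rounding.** For every set $G_1$ with $|G_1|\le C/\tau$ and $f(G_1)\le C$, do the following.

1. *Filter.* Set $L_0=G\cup G_1$ and $A=\{i:f(i\mid L_0)\le\tau\}$. If $f(A)\le C$, record $A$ and go to the next $G_1$.
2. *Price.* Order $L_0$ arbitrarily, and let $w(i)$ be the marginal $f$-cost of $i$ in that order. Build a chain $L_0\subsetneq L_1\subsetneq\dots$ ending at $A$, choosing $L_j$ to minimize
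$$\lambda_j=f(L_j\mid L_{j-1})/u(L_j\setminus L_{j-1}).$$
Set $w(i)=\lambda_ju(i)$ on $L_j\setminus L_{j-1}$. Let $L\subset V$ be the consecutive members of the chain with $f(L)\le C<f(V)$.
3. *Cover.* On subsets of $V$, define
$$h(X)=f(X)-w(X)+\gamma\,w(X\setminus L).\tag{6}$$
Apply Proposition 4 to its closure $H$, with $\Gamma=2\gamma f(V)$. For each $P_\ell$, find $X_\ell\supseteq P_\ell$ with $h(X_\ell)=H(P_\ell)$.
4. *Assemble.* Assign each model of $V\setminus L$ to one $P_\ell$ containing it. Let $a_\ell$ be the total price assigned to $P_\ell$. Starting from $X=L$, add the sets $X_\ell$ with $a_\ell>0$ in increasing order of $h(X_\ell)/a_\ell$, until $w(X)\ge C$. Record $X$.

Return the recorded set of largest utility. If instead $C=0$, return $\{i:f(i)=0\}$.

The chain in Step 2 is computed with polynomially many submodular minimizations [18].

**Proposition 5.** Algorithm 1 runs in time $I^{O(b/(\eta\gamma))}$ and returns $X\supseteq G$ with

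$$f(X)\le(1+\eta)C,\qquad u(X)\ge\max\{u(S):f(S)\le C\}.$$

*Proof.* See Appendix G. ∎

### C. Removing the Overflow

A small overflow cannot simply be trimmed. If a common backbone fills most of the cache, deleting many models may free almost nothing. The next proposition shows that trimming works once a few suitable models are treated as already stored.

**Proposition 6.** Let $S\subseteq\mathcal I$, $\delta\in(0,1/2)$ and $\eta=\delta/(2\rho+1)$. There are $G\subseteq S'\subseteq S$ with $|G|\le8/\delta$ such that

$$u(S')\ge(1-2\delta)u(S),\qquad g(G)+(1+\eta)\,g(S'\mid G)\le g(S).$$

*Proof.* See Appendix H. ∎

**Algorithm 2: BlindCaching for one server.** Set $\eta=\epsilon/(4\rho+2)$. For every $G$ with $|G|\le16/\epsilon$ and $g(G)\le Q$, run Algorithm 1 with $C=(Q-g(G))/(1+\eta)$. Return the best result.

### D. Analysis of the BlindCaching Algorithm

**Theorem 2.** Under Assumption 1, for $0<\epsilon\le1/2$, Algorithm 2 deterministically returns a feasible $(1-\epsilon)$-approximation to $\mathcal P2$ in time

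$$I^{\,2^{O((\rho^2/\epsilon)\log(\rho/\epsilon))}}.$$

**Corollary 1.** Under Assumption 1 with fixed $\rho$, minimizing $g(S)$ subject to a lower bound on $u(S)$ also has a polynomial-time approximation scheme.

*Proof.* Both statements are proved in Appendix I. ∎

## VI. The General Case: Multiple Edge Servers

Servers interact because they can serve the same requests. We let each server propose a sequence of caches, discounting requests that earlier proposals already cover.

**Algorithm 3: BlindCaching for multiple servers.** Set $\delta=\epsilon/2$, $n=\lceil M/\delta\rceil$, and all counters $c_{k,i}=0$. Repeat the following $n$ times.

1. Each server $m$ proposes a set by running Algorithm 2 with accuracy $\delta$, capacity $Q_m$, and utilities
$$u_m(i)=\sum_{k:\,m\in\mathcal M_{k,i}}p_{k,i}(1-1/n)^{c_{k,i}}.$$
2. Increase each $c_{k,i}$ by the number of servers in $\mathcal M_{k,i}$ whose new proposal contains $i$.

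Each server then selects one of its $n$ proposals uniformly and independently. Derandomize this selection by conditional expectations.

**Theorem 3.** Under Assumption 1, for $0<\epsilon\le1/2$ and arbitrary capacities and sets $\mathcal M_{k,i}$, Algorithm 3 deterministically returns a feasible $(1-1/e-\epsilon)$-approximation to $\mathcal P1$. It uses $O(M^2/\epsilon)$ calls to Algorithm 2 and polynomial additional time.

*Proof.* See Appendix J. ∎

**Remark 1.** The proof treats each capacity constraint separately. Servers may therefore have different storage functions, provided each satisfies Assumption 1.

## VII. Conclusions

For libraries with a $\rho$-balanced lineage and fixed $\rho$, model placement under arbitrary server coverage has approximation threshold $1-1/e$ unless P = NP, just as for independent files. Reaching it requires no knowledge of the lineage or of how models overlap, beyond storage queries.

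The result concerns approximability. Our algorithm is far too slow for deployment, and we report no experiments. Theorem 1 explains this cost in the query model, but it does not cover explicit block libraries. Whether they admit a substantially faster scheme remains open.

## Appendix A: Two Facts about Lineages

*Binary form.* Attach a leaf copy to each model and let it represent that model. Replace every node with more than two children by a binary tree of copies of itself. Evaluate $g$ on copies through their originals.

For nonempty $V\subseteq\mathcal I$, keep only $V$ and its lowest common ancestors. This gives a tree $T_V$ with leaf set $V$ in which every internal node has two children. Separation and ancestry in $T_V$ imply the same relations among the originals, so (1) and (2) hold in $T_V$.

*Separation rule.* If $v\in W$ separates $X$ from $Y$, then

$$g(X\mid W\cup Y)=g(X\mid W).\tag{7}$$

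To see this, let $W_1$ consist of the nodes of $W$ in components of $T-v$ that meet $X$, and put $W_2=W\setminus W_1$. Apply (1) to $X\cup W_1$ and to $W_1$, each conditioned on $Y\cup W_2$. Subtracting gives $g(X\mid W\cup Y)=g(X\mid W_1\cup v)$. The same identity holds with $Y=\emptyset$, which proves (7).

## Appendix B: Proof of Proposition 1

(a) It is NP-hard to approximate within $1-1/e+\epsilon$ the maximum welfare from allocating goods to bidders with explicit coverage valuations [21]. Represent goods by unit-capacity servers and bidders by unit-size models that share nothing. Each element of bidder $i$'s universe becomes a request for model $i$, deliverable by the goods that cover it. The hit ratio is proportional to the welfare.

(b) Take a graph on $n\ge3$ vertices. The root checkpoint has one unit block per vertex. For each edge, create a model that keeps the blocks of its endpoints and retrains the other $n-2$. Give every model utility 1.

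Let $q=\binom a2$ with $a\ge3$, and set $Q=q(n-2)+a$. Then $q$ models fit exactly when some $q$ edges span at most $a$ vertices, that is, when there is an $a$-clique. Accuracy $\epsilon=1/(2q)$ decides this. ∎

## Appendix C: Proof of Theorem 1

Write $n=I/2=2^d$, so $d\ge3$, and put $\beta=(d+1)/\rho$. For $R\subseteq[n]$ with $|R|=n/2$, consider the matroid rank functions

$$\phi_0(J)=\min\{|J|,n/2\},\qquad\phi_R(J)=\min\{|J|,\ n/2,\ 3n/8+|J\setminus R|\}.$$

*The lineage.* Take a complete binary tree with leaves $x_1,\dots,x_n$ at height 0. Each node holds the *items* $\ell$ for which $x_\ell$ is in its subtree. Each non-root node of height $j$ introduces a *pad* of size $2^j/\rho$, held by that node and all its descendants. Give $x_\ell$ a child $y_\ell$ that holds no item, inherits the pads, and adds a pad of size $1/\rho$.

The library consists of all $x_\ell$ and $y_\ell$. For $\phi=\phi_0$ or $\phi_R$, let $g(X)$ be the $\phi$-rank of the items in $X$ plus the total size of its distinct pads.

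The pads satisfy (1) as in Example 1. If $v$ separates $X$ from $Y$, one of these sets lies in the subtree of $v$ and holds only items of $v$. Hence the rank term also satisfies (1). For $v$ of height $j$ above $x_\ell$,

$$g(v\mid x_\ell)\le2^j-1=\rho\,g(x_\ell\mid v),\qquad g(v\mid y_\ell)\le2^j=\rho\,g(y_\ell\mid v).$$

These inequalities also hold for $v=x_\ell$, so (2) holds.

*The gap.* The pads have total size $\beta n$. Set $Q=\beta n+3n/8$, $u(x_\ell)=1$ and $u(y_\ell)=5\beta$. Under $\phi_R$, all the $y_\ell$ together with $\{x_\ell:\ell\in R\}$ are feasible and have utility $5\beta n+n/2$.

Now take a feasible solution whose item set $J$ has rank $\phi_0(J)$, and suppose it omits $z$ of the $y_\ell$. A pad is absent only if every $y_\ell$ holding it is omitted. Charging $1/\rho$ to each such model on each of the $d+1$ levels shows that absent pads total at most $\beta z$. Hence $\phi_0(J)\le3n/8+\beta z$.

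If $\beta z<n/8$, this gives $|J|\le3n/8+\beta z$. Otherwise $|J|\le n\le3n/8+5\beta z$. In both cases the utility is at most $5\beta n+3n/8$. Its ratio to the optimum under $\phi_R$ is therefore at most $1-1/(40\beta+4)<1-\epsilon$.

*Indistinguishability.* Choose $R$ uniformly. If $\phi_R(J)\ne\phi_0(J)$, then $|J\cap R|>3n/8$ and $|J\setminus R|<n/8$. So $|J\cap R|$ exceeds its mean $|J|/2$ by more than $n/8$. For fixed $J$, this has probability at most $e^{-n/16}$ by Hoeffding's bound for sampling without replacement [22].

Fix the algorithm's random bits and run it with $\phi_0$. Its queries and output determine at most $q+1$ item sets. Except with probability $(q+1)e^{-n/16}$, the two rank functions agree on all of them. The run with $\phi_R$ is then identical, and it fails. Averaging over the random bits gives a choice of $R$ with the stated bound. ∎

## Appendix D: Proof of Proposition 2

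If $|V|=1$, use the empty code. Otherwise work in $T_V$.

*Witnesses.* Call an internal node *exceptional* if both child subtrees meet $G$. There are at most $|G|$ such nodes. At every other internal node $v$, order the children so that the right subtree avoids $G$, and let $t(v)$ be the leftmost leaf of that subtree. These leaves are distinct. For a leaf $i$, put $t(i)=i$.

The node $v$ separates $t(v)$ from $G$ and from the set $E$ of leaves to the left of $t(v)$. By (1) and submodularity, $g(t(v)\mid v)\le f(t(v)\mid E)$. The chain rule gives

$$\sum_{v\text{ internal, not exceptional}}g(t(v)\mid v)\le f(V).$$

Group the non-root, non-exceptional internal nodes by depth modulo $r$, and let $Z$ be the group contributing least to this sum. By (2),

$$\sum_{z\in Z}f(z\mid t(z))\le\sum_{z\in Z}g(z\mid t(z))\le\frac\rho r f(V).\tag{8}$$

*The code.* Let $o$ be the root. For $x\in Z\cup o$, let $F_x$ consist of the first nodes of $Z\cup V$ met strictly below $x$. The sets $F_x$ partition $Z\cup V$. Define $B_x=\{t(y):y\in F_x\}$.

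The subtrees rooted at the nodes of $F_x$ partition the leaves below $x$, and $B_x$ has exactly one leaf from each. By upward induction, the bags form a code.

Cutting at all depths in the chosen residue class would leave pieces with at most $2^r-1$ internal nodes. Not cutting at exceptional nodes merges at most $|G|+1$ pieces. Hence $|B_x|\le(|G|+1)2^r$.

*The cost.* By (3), the cost is $\sum_xf(B_x)-\sum_{z\in Z}f(t(z))$. We have

$$f(B_x)\le f(F_x)+\sum_{z\in F_x\cap Z}f(t(z)\mid z),\qquad f(F_z)\le f(z)+f(F_z\mid z).$$

Expose the sets $F_x$ in order of the depth of $x$. The chain rule and (7) give

$$f(F_o)+\sum_{z\in Z}f(F_z\mid z)=f(V\cup Z).$$

Since $f(z)+f(t(z)\mid z)-f(t(z))=f(z\mid t(z))$, the cost is at most

$$f(V\cup Z)+\sum_{z\in Z}f(z\mid t(z))\le f(V)+2\sum_{z\in Z}f(z\mid t(z)).$$

Together with (8), this proves the first claim.

For the second, take $r=1$ and root the code. Replace each bag $B$ by the pairs $\{t_B,i\}$ with $i\in B\setminus t_B$. Since $f(i\mid t_B)\le f(B\mid t_B)$, the cost (4) grows by a factor of at most $2(|G|+1)$. ∎

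## Appendix E: Proof of Proposition 3

Clearly $H$ is monotone and $H(\emptyset)=0$. If $X$ and $X'$ attain $H(N)$ and $H(N')$, then

$$H(N)+H(N')\ge h(X\cup X')+h(X\cap X')\ge H(N\cup N')+H(N\cap N').$$

Root the code at $i_0$. Call $B'$ a child of $B$ if $t_{B'}\in B\setminus t_B$. Let $D_B$ be the union of $B$ and its descendant bags. Choose $Y_B$ to minimize $h$ subject to $t_B\in Y_B\subseteq D_B$, and put $\mu_B=h(Y_B)-h(t_B)$.

Fix $B$, and form $Y$ by adding to $B$ the sets $Y_{B'}$ of its children, one at a time. Each meets the current union exactly in $t_{B'}$. Submodularity therefore gives

$$h(Y)\le h(B)+\sum_{B'\text{ child of }B}\mu_{B'}.$$

Let $X$ attain $H(t_B)$. Since $t_B\in X\cap Y\subseteq D_B$, we have $h(X\cap Y)\ge h(t_B)+\mu_B$. Also,

$$H(B)\le h(X\cup Y)\le h(X)+h(Y)-h(X\cap Y).$$

Combining these inequalities,

$$H(B\mid t_B)\le h(B\mid t_B)-\mu_B+\sum_{B'\text{ child of }B}\mu_{B'}.$$

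The same union argument at the root gives $H(i_0)\le h(i_0)+\sum_{B:\,t_B=i_0}\mu_B$. Add this to the inequalities for all bags. Every $\mu_B$ cancels, and (4) yields the claim. ∎

## Appendix F: Proof of Proposition 4

*A potential.* For each $B\subseteq V$ with $2\le|B|\le b$, fix a member $s_B$ maximizing $H(s_B)$, and set $c(B)=H(B)-H(s_B)\ge0$. For a family $\mathcal F$ of such sets, form a multigraph on $V$ with the following edges:

- an edge $ij$ of weight $H(i)+H(j)-H(\{i,j\})$ for every pair;
- a star edge $s_Bi$ of weight $H(i)$ for every $B\in\mathcal F$ and $i\in B\setminus s_B$.

Let $\Phi(\mathcal F)$ be $\sum_iH(i)$ minus the maximum weight of a forest. Every edge weight lies between 0 and the smaller $H$-value of its endpoints, so $\Phi\ge0$. Maximum forest weight is a weighted matroid rank function, so $\Phi$ is nonincreasing and supermodular.

The assumed 2-code gives $\Phi(\emptyset)\le\kappa\Gamma$. The stars of the assumed $b$-code $\mathcal B$ form a spanning tree. By (3),

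$$\Phi(\mathcal B)+\sum_{B\in\mathcal B}c(B)\le\operatorname{cost}_H(\mathcal B)\le\Gamma.$$

*Greedy phase.* Start with $\mathcal F=\emptyset$. While $\Phi(\mathcal F)>2\Gamma$, add a set $B$ with $c(B)\le\Gamma$ and

$$\Phi(\mathcal F)-\Phi(\mathcal F\cup\{B\})>\frac{c(B)}{2\Gamma}\Phi(\mathcal F).$$

Such a set exists in $\mathcal B$. Indeed, the left sides sum over $\mathcal B$ to at least $\Phi(\mathcal F)-\Gamma>\Phi(\mathcal F)/2$, while the right sides sum to at most $\Phi(\mathcal F)/2$. No set is added twice, so exhaustive search meets the time bound.

Each step multiplies $\Phi$ by at most $e^{-c(B)/(2\Gamma)}$. All steps except the last therefore have total $c$-value at most $2\Gamma\ln\kappa$. At termination,

$$\Psi:=\Phi(\mathcal F)+\sum_{B\in\mathcal F}c(B)\le(3+2\ln\kappa)\Gamma.$$

*A tree of sets.* Take a maximum-weight forest, regarding its vertices as singletons. For each $B\in\mathcal F$, add a node $B$ adjacent to $s_B$, and move the selected star edges of $B$ from $s_B$ to this node. The result is still a forest.

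Give every edge $NN'$ weight $H(N)+H(N')-H(N\cup N')$. Old edges keep their weights, and the edge $Bs_B$ has weight $H(s_B)$. Thus the sum of $H$ over all nodes, minus the total edge weight, is $\Psi$.

Join the components under a new root $\emptyset$, and give the edge above each node $N$ the *length* $H(N\mid\text{parent of }N)$. These lengths sum to $\Psi$. All lengths and node values lie in $[0,b\tau]$.

*Splitting.* While the total length is at least $b\tau$, choose a deepest node whose subtree has length at least $b\tau$. Each branch below it, including the connecting edge, has length less than $2b\tau$. We can therefore remove one branch, or several, with total length in $[b\tau,2b\tau)$. These branches and their common top node form a piece. The final remainder is a piece with top $\emptyset$.

Let $P_\ell$ be the union of the nodes in piece $\ell$. By submodularity, $H(P_\ell)$ is at most the value of the top node plus the length of the piece. This is at most $3b\tau$, and at most twice that length. Hence $\sum_\ell H(P_\ell)\le2\Psi$. ∎

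## Appendix G: Proof of Proposition 5

The case $C=0$ follows from monotonicity and subadditivity. Assume $C>0$.

*Prices.* By construction, $w\ge0$ and $w(L_j)=f(L_j)$. For $X\subseteq A$, submodularity and the choice of $\lambda_j$ give

$$f(X)\ge f(X\cap L_0)+\sum_{j\ge1}f(X\cap L_j\mid L_{j-1})\ge w(X).\tag{9}$$

The $\lambda_j$ are nondecreasing, since otherwise $L_{j+1}$ would have been a better choice than $L_j$.

*Storage.* A set recorded in Step 1 costs at most $C$. Consider any guess that reaches Step 3. By (9), $h$ is nonnegative and submodular, with $h(\emptyset)=h(L)=0$. Moreover, $H(i)\le h(L\cup i)\le f(i\mid L)\le\tau$.

Every code of $V$ satisfies

$$\operatorname{cost}_h=\operatorname{cost}_f-f(V)+\gamma w(V\setminus L).$$

Apply Proposition 2 with $r=\lceil2\rho/\gamma\rceil$, and then Proposition 3. We obtain a $b$-code of $H$-cost at most $\Gamma=2\gamma f(V)$ and a 2-code of $H$-cost at most $\kappa\Gamma$. Thus Proposition 4 applies. By (5), (6) and (9),

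$$\sum_\ell h(X_\ell)\le\frac\eta2f(V),\qquad h(X_\ell)\le3b\tau,\qquad w(X_\ell\setminus L)\le\frac{3b\tau}\gamma.$$

Write $C=(1-\theta)f(L)+\theta f(V)$ with $0\le\theta<1$. If $\theta=0$, Step 4 records $L$, which costs $C$. Otherwise, the sets added before the last have $\sum a_\ell<\theta\,w(V\setminus L)$. Because of the sorting, their $h$-values total at most $\theta\cdot\frac\eta2f(V)\le\eta C/2$.

A nonnegative submodular function is subadditive. Hence $h(X)\le\eta C/2+3b\tau$, while $w(X)\le C+3b\tau/\gamma$. It follows that

$$f(X)\le w(X)+h(X)\le C+\frac{\eta C}2+\frac{6b\tau}\gamma=(1+\eta)C.$$

*Utility.* Let $S$ be optimal for budget $C$. We may assume $G\subseteq S$. Build $G_1$ by repeatedly adding a model of $S$ whose marginal $f$-cost exceeds $\tau$. This stops within $C/\tau$ steps. For this guess, $L_0\subseteq S\subseteq A$, so we are done if $A$ is recorded.

Otherwise, let $\lambda>0$ be the ratio belonging to $V\setminus L$. Outside $L_0$, the additive function $\lambda u-w$ is nonnegative on $L$, zero on $V\setminus L$, and nonpositive on $A\setminus V$. Since $L\subseteq X\subseteq V$,

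$$\lambda u(X)-w(X)\ge\lambda u(S)-w(S).$$

Now $w(S)\le f(S)\le C\le w(X)$ gives $u(X)\ge u(S)$.

Finally, there are $I^{O(b/(\eta\gamma))}$ guesses, and each takes time $I^{O(b)}$. ∎

## Appendix H: Proof of Proposition 6

Assume $S\ne\emptyset$ and work in $T_S$. Moving upward, mark a node if the leaves in its subtree that are not under an earlier mark have utility greater than $\delta u(S)$. At least one and at most $1/\delta$ nodes are marked. Let $Z$ be their closure under lowest common ancestors, so $|Z|\le2/\delta$.

For each component $D$ of $T_S-Z$, put $S_D=S\cap D$ and $a_D=g(S_D\mid Z)$. Then $u(S_D)\le\delta u(S)$.

*Ports.* Call a node of $D$ a *port* if it is adjacent to $Z$, and let $P_D$ be the set of these nodes. Since $Z$ is closed, $D$ has at most one neighbor above it and at most one below it. Thus $1\le|P_D|\le2$, and there are at most $3|Z|$ ports in total.

If a port $v$ is a leaf, put $t(v)=v$. Otherwise one child subtree of $v$ avoids $Z$, and we let $t(v)$ be a leaf in it. In both cases $t(v)\in S_D$, and $v$ separates $t(v)$ from $Z$. Therefore

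$$g(v\mid t(v))\le\rho\,g(t(v)\mid v)=\rho\,g(t(v)\mid Z\cup v)\le\rho a_D.$$

Each node of $Z$ is separated from $S_D$ by a port. Repeated use of (7) gives $g(S_D\mid P_D)=g(S_D\mid P_D\cup Z)\le a_D$. Consequently,

$$g\big(S_D\mid\{t(v):v\in P_D\}\big)\le(2\rho+1)a_D.\tag{10}$$

*Deletion.* Put $a=\sum_Da_D$. Delete components in decreasing order of $a_D/u(S_D)$ until their $a_D$-values total at least $\delta a$. If $a=0$, delete none. Let $S'$ be the set of remaining models.

The components deleted before the last have utility at most $\delta u(S)$, and so does the last. Hence $u(S')\ge(1-2\delta)u(S)$.

By (7), $g(S_D\mid Z\cup(S\setminus S_D))=a_D$. By submodularity, deleting $S_D$ therefore saves at least $a_D$, regardless of other deletions. Thus $g(S')\le g(S)-\delta a$.

Let $G$ consist of $Z\cap S$ and the leaves $t(v)$ for ports of surviving components. Then $G\subseteq S'$ and $|G|\le4|Z|\le8/\delta$. By (10), $g(S'\mid G)\le(2\rho+1)a$. Finally,

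$$g(G)+(1+\eta)g(S'\mid G)=g(S')+\eta\,g(S'\mid G)\le g(S)-\delta a+\delta a=g(S).\qquad∎$$

## Appendix I: Proofs of Theorem 2 and Corollary 1

By Proposition 5, every candidate in Algorithm 2 satisfies $g(X)\le g(G)+(1+\eta)C=Q$.

Apply Proposition 6 to an optimal $S$ with $\delta=\epsilon/2$. The resulting $G$ is enumerated, and $g(S'\mid G)\le C$. For that guess, $u(X)\ge u(S')\ge(1-\epsilon)u(S)$.

Here $1/\gamma=O((\rho/\epsilon)\log(\rho/\epsilon))$, so $b/(\eta\gamma)=2^{O((\rho^2/\epsilon)\log(\rho/\epsilon))}$. The $I^{O(1/\epsilon)}$ choices of $G$ are absorbed in the stated time. This proves Theorem 2.

For the corollary, a nonempty optimal set costs between $g(i)$ and $I\,g(i)$, where $i$ is its largest model. Run Algorithm 1 with $G=\emptyset$ for all budgets $C=g(i)(1+\eta)^j$, where $i\in\mathcal I$ and $0\le j\le\lceil\log_{1+\eta}I\rceil$. One run reaches the utility target with storage at most $(1+\eta)^2$ times the optimum. ∎

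## Appendix J: Proof of Theorem 3

Let $(S_m^*)$ be optimal, with value $U^*$. Define

$$\Xi=\sum_{k,i}p_{k,i}\big(1-(1-1/n)^{c_{k,i}}\big).$$

At the start of any round, summing over the requests hit by the optimum gives $\sum_mu_m(S_m^*)\ge U^*-\Xi$. By Theorem 2, the proposals have total utility at least $(1-\delta)(U^*-\Xi)$.

Each counter rises by some $a\le M$, and $n\ge M/\delta$ implies $1-(1-1/n)^a\ge(1-\delta)a/n$. The round therefore increases $\Xi$ by at least $(1-\delta)^2(U^*-\Xi)/n$. After $n$ rounds,

$$U^*-\Xi\le e^{-(1-2\delta)}U^*\le(1/e+\epsilon)U^*.$$

Suppose model $i$ occurs in $n_{m,i}$ proposals of server $m$. Under independent selection, request $(k,i)$ is missed with probability

$$\prod_{m\in\mathcal M_{k,i}}(1-n_{m,i}/n)\le(1-1/n)^{c_{k,i}},$$

by Bernoulli's inequality. The expected hit ratio is thus at least $\Xi\ge(1-1/e-\epsilon)U^*$.

The same product formula evaluates conditional expectations, so the servers' choices can be fixed one at a time without loss. Every proposal is feasible, which completes the proof. ∎
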